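\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A short proof that the sum of a maximally monotone\\
linear relation and a subdifferential\\ is maximally monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximally monotone linear relation on a real Banach space, and let
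$f$ be proper, lower semicontinuous and convex. Yao proved that $A+\partial f$
is maximally monotone whenever $\dom A\cap\inte\dom\partial f\neq\varnothing$.

We give a short direct proof of this theorem. We minimize one convex function
over polytopes in the graph of $A$, bound the Lagrange multipliers, and take a
weak$^*$ limit. The only tools are the subdifferential sum rule, the local
boundedness of a convex function and its subdifferential in the interior of the
domain, and the Banach--Alaoglu Theorem. We also recover the fact that
$A+\partial f$ is of type (FPV).
\end{abstract}

\section{Introduction}

In what follows, $X$ is an arbitrary real Banach space, $B_X$ is its closed
unit ball, and $\scal{\cdot}{\cdot}$ is the pairing of $X$ with its dual $X^*$.
A set-valued operator $A\colon X\To X^*$ has \emph{graph}
$\gra A=\{(x,x^*)\mid x^*\in Ax\}$ and \emph{domain}
$\dom A=\{x\mid Ax\neq\varnothing\}$. It is a \emph{linear relation} when its
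graph is a linear subspace of $X\times X^*$. A pair $(z,z^*)$ is
\emph{monotonically related to} a set $S\subseteq X\times X^*$ when
\[
\scal{x-z}{x^*-z^*}\geq0,\quad\forall(x,x^*)\in S.
\]
The operator $A$ is \emph{monotone} when every point of $\gra A$ is
monotonically related to $\gra A$, and \emph{maximally monotone} when, in
addition, no other point is. A maximally monotone $A$ is \emph{of type (FPV)}
when, for each open convex set $U$ that meets $\dom A$, every point of
$U\times X^*$ monotonically related to $\gra A\cap(U\times X^*)$ belongs to
$\gra A$. For a proper convex function $f\colon X\to\RX$, we write $\dom f$ for
the set where $f$ is finite and
\[
\partial f(x)=\{x^*\in X^*\mid \scal{y-x}{x^*}+f(x)\leq f(y),\ \forall y\in X\}
\]
for the \emph{subdifferential}. The \emph{indicator function} $\iota_C$ of a
nonempty convex set $C$ equals $0$ on $C$ and $+\infty$ elsewhere, and
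$N_C=\partial\iota_C$ is the \emph{normal cone operator}. The projection
$(x,x^*)\mapsto x$ is denoted by $P_X$.

Rockafellar \cite[Theorem~1]{Rock70} proved that, in a reflexive space, the sum
of two maximally monotone operators $A$ and $B$ is maximally monotone under the
constraint qualification $\dom A\cap\inte\dom B\neq\varnothing$. Whether
reflexivity can be omitted was a long-standing question; see \cite{Si2}.
Counterexamples are given in the recent preprints of Yang \cite{Yang} and
Bo\c{t} \cite{Bot}. In the latter, $B$ is the normal cone operator of a
half-space, so a hypothesis on $A$ is needed even when $B$ is a
subdifferential.

Our subject is the case in which $A$ is a linear relation and $B=\partial f$.
Bauschke, Wang and Yao settled it for indicator functions \cite{BWY4} and for
sublinear functions \cite{BWY9}, and Yao \cite[Theorem~3.1]{Yao} settled it for
all proper lower semicontinuous convex $f$. Borwein and Yao \cite{BY1} then
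allowed any maximally monotone $B$, and further extensions are in
\cite{BY2,Yao14}. The shortest proofs of Yao's theorem that we know are those
in \cite{Yao,BY1}. Both argue by contradiction through several cases, and both
rest on Voisei's maximality criterion \cite{Voi} and on Simons' theorem that
maximally monotone linear relations are of type (FPV). The proof given here has
no cases and quotes no theorem about monotone operators.

Section~\ref{s:aux} states the three textbook facts that we need.
Section~\ref{s:main} contains the proof of Yao's theorem
(Theorem~\ref{t:main}), two corollaries, and a comparison with earlier
arguments that identifies the ideas borrowed from them.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Moreau--Rockafellar]\label{f:sum}
\emph{(See \cite[Theorem~3(b)]{Rock66} or \cite[Theorem~2.8.7(iii)]{Zal}.)}
If $g$ and $h$ are proper convex functions on a Banach space, and one of them
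is continuous at a point where both are finite, then
$\partial(g+h)=\partial g+\partial h$.
\end{fact}

\begin{fact}\label{f:loc}
\emph{(See \cite[Propositions~3.3 and~1.11]{Ph}.)}
A proper lower semicontinuous convex function $g\colon X\to\RX$ is continuous
at each $c\in\inte\dom g$. For each such $c$ there are $\delta,M>0$ with
\[
g(y)\leq M\quad\text{and}\quad
\varnothing\neq\partial g(y)\subseteq MB_{X^*},
\quad\forall y\in c+\delta B_X.
\]
In particular, $\inte\dom g=\inte\dom\partial g$.
\end{fact}

\begin{fact}[Banach--Alaoglu]\label{f:BA}
\emph{(See \cite[Theorem~3.15]{Rudin}.)}
Every bounded net in $X^*$ has a weak$^*$ convergent subnet.
\end{fact}

\section{Main Result}\label{s:main}

\begin{theorem}[Yao]\label{t:main}
Suppose that $A\colon X\To X^*$ is a maximally monotone linear relation, that
$f\colon X\to\RX$ is proper, lower semicontinuous and convex, and that
$\dom A\cap\inte\dom\partial f\neq\varnothing$. Then $A+\partial f$ is
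maximally monotone.
\end{theorem}

\begin{proof}
Pick $c\in\dom A\cap\inte\dom\partial f$, $c^*\in Ac$ and
$d^*\in\partial f(c)$. As $A$ is linear, replacing $f$ by
$f(\cdot+c)-f(c)-\scal{\cdot}{d^*}$ only translates $\gra(A+\partial f)$ by
$-(c,c^*+d^*)$. So we may assume that $0\in\inte\dom f$ and $f\geq0$.

The sum $A+\partial f$ is monotone. Let $(z,z^*)$ be monotonically related to
its graph. We must find $u^*\in\partial f(z)$ with $z^*-u^*\in Az$. Set
\[
g(x)=f(x)+\|x-z\|^2\quad\text{and}\quad q(x,x^*)=\scal{x-z}{x^*-z^*}.
\]
The function $q$ is continuous. It is convex on the subspace $\gra A$, because
along a line with direction $(a,a^*)\in\gra A$ it is a polynomial of degree at
most two, with quadratic coefficient $\scal{a}{a^*}\geq0$. Every subgradient
$v^*$ of $\|\cdot-z\|^2$ at $x$ satisfies $\scal{x-z}{v^*}\geq\|x-z\|^2$, and
the only subgradient at $z$ is $0$. Hence Fact~\ref{f:sum} gives
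$\partial g(z)=\partial f(z)$ and, by the assumption on $(z,z^*)$,
\begin{equation}\label{e:hyp}
q(x,x^*)+\scal{x-z}{u^*}\geq\|x-z\|^2
\quad\text{whenever $x^*\in Ax$ and $u^*\in\partial g(x)$.}
\end{equation}

\medskip\noindent\emph{Step 1: Minimization over polytopes.}
Let $\mathcal K$ be the family of convex hulls of finite subsets of $\gra A$
that contain $(0,0)$. It is directed by inclusion, and its union is $\gra A$.
Each $K\in\mathcal K$ is compact, so the lower semicontinuous function
$q+g\circ P_X$ attains a finite minimum over $K$ at some $(x_K,x_K^*)$. Apply
Fact~\ref{f:sum} in $X\times X^*$ to the convex functions $q+\iota_K$ and
$g\circ P_X$. The second is continuous at $(0,0)\in K$, and its subdifferential
at $(x,x^*)$ is $\partial g(x)\times\{0\}$. We obtain
$u_K^*\in\partial g(x_K)$ with
$(-u_K^*,0)\in\partial(q+\iota_K)(x_K,x_K^*)$, that is,
\begin{equation}\label{e:opt}
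q(a,a^*)+\scal{a-x_K}{u_K^*}\geq q(x_K,x_K^*),\quad\forall(a,a^*)\in K.
\end{equation}
Adding \eqref{e:hyp}, taken at $(x_K,x_K^*,u_K^*)$, yields
\begin{equation}\label{e:key}
\scal{a-z}{a^*-z^*+u_K^*}\geq\|x_K-z\|^2,\quad\forall(a,a^*)\in K.
\end{equation}

\medskip\noindent\emph{Step 2: The net $(u_K^*)_{K\in\mathcal K}$ is bounded.}
Take $\delta$ and $M$ from Fact~\ref{f:loc}, applied to $g$ at $0$. By
\eqref{e:hyp}, we have $q\geq-M(\delta+\|z\|)$ on
$\gra A\cap(\delta B_X\times X^*)$. Put $L=q(0,0)+M(\delta+\|z\|)$. Given $K$,
let $t=\delta/(\delta+\|x_K\|)$, so that $0<t\leq1$ and $tx_K\in\delta B_X$. By
\eqref{e:opt} at $(a,a^*)=(0,0)$ and the convexity of $q$ on $\gra A$,
\[
t\scal{x_K}{u_K^*}\leq t\big(q(0,0)-q(x_K,x_K^*)\big)
\leq q(0,0)-q(tx_K,tx_K^*)\leq L.
\]
Since $u_K^*\in\partial g(x_K)$ and $f\geq0$, it follows that
\begin{align*}
\delta\|u_K^*\|=\sup_{y\in\delta B_X}\scal{y}{u_K^*}
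&\leq M-g(x_K)+\scal{x_K}{u_K^*}\\
&\leq M-\|x_K-z\|^2+L\big(1+\|x_K\|/\delta\big).
\end{align*}
The quadratic term dominates, so the last expression has an upper bound
independent of $K$.

\medskip\noindent\emph{Step 3: Passage to the limit.}
By Fact~\ref{f:BA}, a subnet of $(u_K^*)$ converges weak$^*$ to some $u^*$. All
limits below are taken along this subnet. Each point of $\gra A$ eventually
lies in $K$, so \eqref{e:key} gives
\begin{equation}\label{e:lim}
\scal{a-z}{a^*-(z^*-u^*)}\geq\limsup\|x_K-z\|^2\geq0,
\quad\forall(a,a^*)\in\gra A.
\end{equation}
As $A$ is maximally monotone, $z^*-u^*\in Az$. We may therefore take
$(a,a^*)=(z,z^*-u^*)$ in \eqref{e:lim}, which shows that $x_K\to z$ in norm.
Because $g$ is lower semicontinuous and $(u_K^*)$ is bounded,
\[
\scal{y-z}{u^*}+g(z)\leq\liminf\big(\scal{y-x_K}{u_K^*}+g(x_K)\big)\leq g(y),
\quad\forall y\in X.
\]
Thus $u^*\in\partial g(z)=\partial f(z)$, and $z^*\in Az+\partial f(z)$.
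\end{proof}

The next result is \cite[Corollary~3.3]{Yao}. We derive it by the normal cone
argument of Simons and of Verona and Verona (see \cite[Theorem~44.1]{Si2}).

\begin{corollary}[Yao]\label{c:FPV}
Under the hypotheses of Theorem~\ref{t:main}, the operator $T=A+\partial f$ is
of type (FPV).
\end{corollary}

\begin{proof}
Let $U$ be an open convex set that meets $\dom T$, and let
$(z,z^*)\in U\times X^*$ be monotonically related to
$\gra T\cap(U\times X^*)$. Moving a point of $U\cap\dom T$ slightly towards a
point of $\dom A\cap\inte\dom f$ gives $c\in U\cap\dom A\cap\inte\dom f$. The
segment $[c,z]$ is compact, so for some $\varepsilon>0$ the closed convex set
$C=[c,z]+\varepsilon B_X$ lies in $U$. By Facts~\ref{f:sum} and~\ref{f:loc},
$T+N_C=A+\partial(f+\iota_C)$ and $c\in\inte\dom\partial(f+\iota_C)$. So
$T+N_C$ is maximally monotone by Theorem~\ref{t:main}. If $n^*\in N_C(x)$, then
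$x\in U$ and $\scal{x-z}{n^*}\geq0$. Hence $(z,z^*)$ is monotonically related
to $\gra(T+N_C)$, and $z^*\in Tz+N_C(z)$. Finally, $N_C(z)=\{0\}$ because
$z\in\inte C$.
\end{proof}

The following theorem is an ingredient of the proofs in \cite{Yao,BY1}. We have
not used it, so we obtain it without circularity.

\begin{corollary}[Simons]\label{c:Simons}
\emph{(See \cite[Theorem~46.1]{Si2}.)}
Every maximally monotone linear relation is of type (FPV).
\end{corollary}

\begin{proof}
Take $f=0$ in Corollary~\ref{c:FPV}.
\end{proof}

\subsection{An example and comments}

For single-valued $A$, one might hope to avoid the polytopes by applying
Ekeland's principle, or the maximality of subdifferentials, to
$x\mapsto q(x,Ax)+g(x)$ on $X$. The obstacle is that the first term need not be
lower semicontinuous.

\begin{example}
Let $X=L^1[0,1]$, and let $Ax=x'$ for Lipschitz functions $x$ with $x(0)=0$.
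This operator is maximally monotone by \cite[Example~4.3]{PS}. For
$(z,z^*)=(0,0)$ we have $q(x,Ax)=\frac12x(1)^2$. The functions
$x_n(s)=\min\{s,n(1-s)\}$ converge in $X$ to $x(s)=s$, yet $q(x_n,Ax_n)=0$ and
$q(x,Ax)=\frac12$.
\end{example}

\begin{remark}
Several devices in the proof of Theorem~\ref{t:main} come from earlier work.
\begin{itemize}
\item Bauschke, Wang and Yao \cite[proof of Theorem~3.1]{BWY4} use the
convexity of $q$ on $\gra A$, together with Fenchel duality in $X\times X^*$,
to treat $f=\iota_C$.
\item Adding a squared norm centred at $z$ is the classical device of Minty and
Moreau. Marques Alves and Svaiter \cite{MS} use it in nonreflexive spaces to
prove that $\partial f$ is maximally monotone.
\item Passing to the limit along a directed family of finite-dimensional
problems is the Galerkin method of Browder and Minty; see \cite{PhL} for an
argument of this kind. Yao \cite{Yao} applies the sum rule on segments in
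$\dom A$, estimates subgradients by testing them on a ball, and takes weak$^*$
limits.
\end{itemize}
What we have not found elsewhere is the choice of $u_K^*$ as a multiplier for
$q+g\circ P_X$ on $K$. It produces \eqref{e:key}, whose limit gives both
$z^*-u^*\in Az$ and $x_K\to z$. As a result, we never have to show beforehand
that $z$ lies in the closure of either domain.
\end{remark}

\begin{remark}
The earlier proofs compare with this one as follows.
\begin{itemize}
\item The proof in \cite{Yao} uses all three facts of Section~\ref{s:aux}. It
also uses the Fitzpatrick function, Voisei's criterion
\cite[Theorem~3.4 and Corollary~5.6]{Voi}, Corollary~\ref{c:Simons}, the
maximality of $\partial f$ and its refinement \cite[Theorem~48.6(a)]{Si2}, the
Br{\o}ndsted--Rockafellar Theorem, and two lemmas from \cite{BWY9}. None of
these is needed above.
\item The proof in \cite{BY1} keeps the outline of \cite{Yao}, including the
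split between bounded and unbounded sequences in $X^*$. In place of the results
on subdifferentials, it invokes a sum theorem of Voisei and Z\u{a}linescu
\cite[Corollary~4]{VZ}.
\item The proof in \cite{BY2} concerns operators of type (FPV) and has a longer
case analysis. It yields Theorem~\ref{t:main} only in combination with
Corollary~\ref{c:Simons}.
\end{itemize}
The theorems of \cite{BY1,BY2} are more general than Theorem~\ref{t:main}, and
we do not reprove them here.
\end{remark}

\end{document}
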